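# On-line stepsize rules beyond weak convexity: piecewise linear counterexamples and a sharp threshold

Claude

*Autonomous unpublished manuscript*

Syski's stochastic subgradient method with filtering and on-line stepsizes is known to converge with probability 1 for lower-$C^2$ objectives. We show that this does not extend to piecewise linear objectives. For any parameters of the method and any centred i.i.d. noise in $R^3$ with a density and an exponential moment, we construct a piecewise linear function whose only stationary point is a sharp minimum. From every admissible starting point, the iterates almost surely have a nonstationary accumulation point. Suppose that the stochastic subgradients are bounded by $G$ and the stepsize cap is small, and let $\alpha$ be the adaptation gain and $\delta$ the rate of forced decay. Then the method converges for all locally Lipschitz semialgebraic objectives if $\delta>\alpha G^2$, and may have no stationary accumulation point if $\delta<\alpha G^2$. A similar alternative is proved for a class of rules with finite memory.

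## 1. Introduction

We consider the problem

$$\text{minimize } F(x) \text{ over } x\in R^n, \tag{1}$$

where $F$ is locally Lipschitz. At a point $x^k$ one observes only $\xi^k=g^k+r^k$, where $g^k$ belongs to the Clarke subdifferential $\partial F(x^k)$ and $r^k$ is a centred noise.

An old way to choose stepsizes on-line is to compare successive observations. If they agree, the solution is presumed to be far away, and the stepsize is kept or increased. This idea underlies Kesten's rule [8, 7], the rules of Ruszczyński and Syski [14], and hypergradient descent [2, 4]. Syski [15] proved that such a rule, combined with a subgradient filter, converges for nonsmooth and nonconvex objectives that are lower-$C^2$, that is, locally weakly convex.

For prescribed stepsizes, weak convexity is now known to be unnecessary. Davis, Drusvyatskiy, Kakade and Lee [6] cover all locally Lipschitz semialgebraic functions, and Ruszczyński [13] covers a filtered method on generalized differentiable functions. It is natural to ask whether the theorem of [15] extends in the same way.

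We show that it does not, even for piecewise linear functions with one stationary point (Theorem 2 and Corollary 1). For observations bounded by $G$ and a small stepsize cap, we locate the boundary at $\delta=\alpha G^2$ (Theorems 2 and 3). Above this value the rule eventually cannot increase the stepsize at all.

The examples come from a general fact (Theorem 1). Take any periodic sequence of vectors with zero sum. After adding a dimension, and under small noise with a density, it can be made to approximate the long-run sequence of subgradients, from every starting point. This contrasts with the smooth strongly convex case, where successive gradients are negatively correlated in the stationary regime for small stepsizes (see [12], which extends a result of Pflug).

The closest constructions are those of Li [9] and of Li and Hu [10]. They divide the iterates by the stepsize and exploit an attracting cycle for a positively homogeneous function, and we use this device too. In their examples the stepsizes are prescribed, attraction is proved for bounded noise and a particular set of starting points, and the limit is Clarke stationary. We need a cycle of arbitrary shape that captures every trajectory. Nonstationary accumulation points were obtained in [5] for pathological Lipschitz functions, on which prescribed stepsizes fail. On our functions prescribed stepsizes succeed.

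Section 2 recalls the algorithm. The objective is built in Section 3, and its subgradients along trajectories are described in Section 4. Section 5 contains the results on Syski's method, and Section 6 treats other rules.

We write $\hat z=z/|z|$, and $Q_w$ denotes the orthogonal projection onto $w^\perp$. For a real sequence we put $\operatorname{av}y_k=\limsup_{K\to\infty}K^{-1}\sum_{k\le K}y_k$. The upper density of a set of indices is $\operatorname{av}$ of its indicator. The constant $C$ may change from line to line.

## 2. The algorithm and assumptions

Let $X$ be a compact set, $x^0\in X$, $d^{-1}=0$ and $\Delta x^k=x^k-x^{k-1}$. The method of [15] is

$$d^k=(\xi^k+I_k\gamma_kd^{k-1})/(1+\gamma_k), \tag{2}$$

$$x^{k+1}=\begin{cases}x^k-\min\{\tau_k(1+\gamma_k),\,t/|d^k|\}\,d^k,& x^k\in X,\\ x^0,& x^k\notin X,\end{cases} \tag{3}$$

$$\tau_k=\min\{\bar\tau,\ \tau_{k-1}\exp\min(\eta,-N_k\alpha u_k-J_k\delta\tau_{k-1})\}, \tag{4}$$

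$$\gamma_k=\min\{\bar\gamma,\ \gamma_{k-1}\exp(-N_k\beta v_k-I_{k-1}J_{k-1}\varkappa\gamma_{k-1})\}, \tag{5}$$

where

$$u_k=\langle\xi^k+\lambda\Delta x^k,\Delta x^k\rangle,\qquad v_k=I_{k-1}\langle\xi^k+\lambda\Delta x^k,\Delta x^{k-1}\rangle .$$

Here $\tau_0>0$, $\gamma_0=\gamma_1\ge0$, $\lambda$ is real, and all other parameters are positive. The switches take values in $\{0,1\}$ and obey these rules:

- $N_k=1$ exactly when $x^{k-1}\in X$.
- $J_k=1$ whenever $|\Delta x^k|<A\sqrt{\tau_{k-1}}$.
- $I_k=0$ whenever $N_k=0$ or $|\xi^{k-1}|>\bar\xi$.

We work with a filtration $\{\mathcal F_k\}$ such that $x^k$, $g^k$ and all quantities with index less than $k$ are $\mathcal F_k$-measurable. Subject to this, the subgradients and the free switches may be chosen arbitrarily. We always assume $E(r^k\mid\mathcal F_k)=0$, and we call $(X,x^0)$ *admissible* if $\inf_{x\notin X}F(x)>F(x^0)$.

Theorem 1 of [15] states that, with probability 1 (w.p.1), the iterates leave $X$ finitely often, $F(x^k)$ converges, and all accumulation points are stationary. It assumes admissibility, an exponential moment of the noise, and that the stationary values contain no interval. It also assumes that $F-\nu|\cdot|^2$ is convex near the iterates for some $\nu>-\lambda$. Our examples satisfy all these assumptions except the last.

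By a *PL function* we mean a continuous function that is linear on each of finitely many polyhedral cones covering $R^n$. Let $\mathcal P_G$ be the class of $G$-Lipschitz PL functions that are positive outside the origin. A law $\mu$ on $R^n$ is called *regular* if it has a density, zero mean and a finite exponential moment. The noise *has law* $\mu$ if each $r^k$ has that law and is independent of $\mathcal F_k$.

REMARK 1. If $F\in\mathcal P_G$, then $\langle g,x\rangle=F(x)$ for all $g\in\partial F(x)$. So the origin is the only stationary point. For the iteration $x^{k+1}=x^k-\tau_k\xi^k$ with deterministic stepsizes and regular noise,

$$E(|x^{k+1}|^2\mid\mathcal F_k)\le|x^k|^2-2\tau_kF(x^k)+C\tau_k^2 .$$

Hence $x^k\to0$ w.p.1 if $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$.

Put $f^k=I_k\gamma_kd^{k-1}$. Induction on (2) gives, for any objective,

$$|f^k|\le I_k\gamma_k\bar\xi \tag{6}$$

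(see [15, Lemma 4]). Call step $k$ *plain* if $x^k\in X$ and the truncation in (3) is inactive, so that $x^{k+1}=x^k-\tau_k(\xi^k+f^k)$. If step $k-1$ is plain, then (4) reads

$$1/\tau_k=\max\{1/\bar\tau,\ \tau_{k-1}^{-1}\exp\max(-\eta,\tau_{k-1}W_k)\}, \tag{7}$$

$$W_k=J_k\delta-\alpha\langle\xi^k,\xi^{k-1}+f^{k-1}\rangle+\alpha\lambda\tau_{k-1}|\xi^{k-1}+f^{k-1}|^2 .$$

Finally, put $z^k=x^k/\tau_{k-1}$ and $D_k=1/\tau_k-1/\tau_{k-1}$. For a PL objective we have

$$z^{k+1}=z^k-g^k-r^k+e^k,\qquad g^k\in\partial F(z^k). \tag{8}$$

This equation defines $e^k$. At a plain step $e^k=D_kx^k-f^k$.

## 3. Construction of the objective

Fix $n\ge3$, $G>0$, $\varepsilon>0$ and an $m$-periodic sequence of vectors $a_j\in R^{n-1}\times\{0\}$ with

$$|a_j|<G,\qquad a_1+\dots+a_m=0. \tag{9}$$

By taking a multiple of the period we may assume $m\ge3$. Indices $j$ are read modulo $m$. Fix $s$ with $\max|a_j|<s<G$.

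The objective will be close to $c|x|$ for a small $c$. On $m$ thin cones we give it slopes that create a stable cycle of (8). Elsewhere we cover it with very fine ripples, among which the noise makes a random choice. With positive probability these choices steer the process into the cycle.

The first lemma inserts a slope. It uses McShane's extension formula [11]. Prescribing gradients by uniformly small perturbations is in the spirit of Alberti's theorem [1]. For $|w|=1$ let $K(w,h)=\{x\ne0:|\hat x-w|\le h\}$.

LEMMA 1. *Given $0<\ell<\ell'$, there is $\theta\in(0,1)$ with the following property. Let $\varphi$ be an $\ell$-Lipschitz PL function, let $|w|=1$, $|a|\le\ell$, $\langle a,w\rangle=\varphi(w)$ and $0<h\le1$. Then some $\ell'$-Lipschitz PL function $\tilde\varphi$ equals $\langle a,\cdot\rangle$ on $K(w,\theta h)$, equals $\varphi$ outside $K(w,h)$, and satisfies $|\tilde\varphi(x)-\varphi(x)|\le2\ell'h|x|$.*

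Proof: Let $\ell''=(\ell+\ell')/2$ and $\theta=\min\{1/4,(\ell''-\ell)/(16\ell)\}$. Choose a polyhedral norm with $\ell''|x|\le\|x\|\le\ell'|x|$. Choose a convex polyhedral cone $K$ between $K(w,\theta h)$ and $K(w,2\theta h)\cup\{0\}$. Put

$$\varphi_+(x)=\inf_{y\in K}[\langle a,y\rangle+\|x-y\|],\qquad \varphi_-(x)=\sup_{y\in K}[\langle a,y\rangle-\|x-y\|].$$

These are $\ell'$-Lipschitz PL functions equal to $\langle a,\cdot\rangle$ on $K$. The same is then true of $\tilde\varphi=\max\{\varphi_-,\min(\varphi,\varphi_+)\}$.

Let $y\in K$ and $x\notin K(w,h)$. Then $|x-y|\ge h|y|/4$, so

$$|\varphi(y)-\langle a,y\rangle|\le4\ell\theta h|y|\le(\ell''-\ell)|x-y|.$$

Thus $|\varphi(x)-\langle a,y\rangle|\le\|x-y\|$. This gives $\varphi_-(x)\le\varphi(x)\le\varphi_+(x)$, and so $\tilde\varphi(x)=\varphi(x)$. The last estimate of the lemma follows from $\tilde\varphi(w)=\varphi(w)$. ■

The lemma can be applied on finitely many disjoint cones at once. The result is still $\ell'$-Lipschitz, because all its gradients have norm at most $\ell'$.

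LEMMA 2. *There are $c>0$ and points $p_j=\rho_jw_j$, $|w_j|=1$, such that:*

(i) *any three of $w_1,\dots,w_m$ are linearly independent;*

(ii) *$p_j-p_{j+1}=cw_j+b_j$, where $b_j\perp w_j$, $|b_j|<s$ and $|cw_j+b_j-a_j|\le\varepsilon/4$;*

(iii) *$s+2c<G$, $\rho_j>2+s+c$ and $2c(\rho_1+c)<s^2$.*

Proof: By (9), $a_j=(y_j-y_{j+1},0)$ for a periodic sequence $y_j\in R^{n-1}$. After an arbitrarily small perturbation, no three of $y_1,\dots,y_m$ are collinear. For large $R$ put

$$w_j=\Big(y_j/R,\ \sqrt{1-|y_j|^2/R^2}\Big),\qquad c=\frac1{2mR}\sum_{i=1}^m|a_i|^2 .$$

Then (i) holds, since any three of the vectors $(y_j,1)$ are independent. We have

$$\chi_j:=\langle w_j,w_{j+1}\rangle=1-|a_j|^2/(2R^2)+O(R^{-4}).$$

Define

$$\rho_j=c(1+\chi_j+\chi_j\chi_{j+1}+\cdots)=\frac{c\,(m+O(R^{-2}))}{1-\chi_1\cdots\chi_m}=R+O(1/R).$$

The identity $\rho_j=c+\chi_j\rho_{j+1}$ says that $\langle p_j-p_{j+1},w_j\rangle=c$. Moreover $p_j=(y_j,R)+O(1/R)$. As $R\to\infty$ we get $p_j-p_{j+1}\to a_j$, $c\to0$ and $2c\rho_1\to m^{-1}\sum|a_i|^2<s^2$. So (ii) and (iii) hold for large $R$. ■

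Fix $B\ge\max\{2G^2/c,\ 1+\max_j\rho_j\}$. If $|g|\le G$ and $\langle g,z\rangle\ge c|z|/2$, then $|z-g|^2\le|z|^2-c|z|+G^2$. It follows that

$$|z-g|\le\max\{|z|,B\}-c/4. \tag{10}$$

We now regard the tangential slope as a control. For $z=\rho w$ with $\rho\ge0$ and $|w|=1$, let

$$\Phi(z,b)=(\rho-c)w-Q_wb,\qquad|b|<s .$$

Initial states are treated as pairs $(\rho,w)$ in the compact set $Z=[0,B]\times\{|w|=1\}$, on which $\Phi$ is continuous.

LEMMA 3. *There is $h_0>0$ with the following property. For every $z\in Z$ and $|e|\le h_0$, some finite path*

$$z_1=\Phi(z,b^0)+e,\qquad z_{i+1}=\Phi(z_i,b^i)\quad(i\ge1)$$

*ends at $p_1$, and its intermediate points are nonzero and lie outside all cones $K(w_j,h_0)$.*

Proof: Call a point *free* if it lies on none of the lines spanned by the $w_j$. If $\langle z-z',\hat z\rangle=c$ and $|z-z'|<s$, then $\Phi(z,z-z')=z'$. In particular, on a sphere of radius $\rho$ with $2c\rho<s^2$, we can move along any chord of length $\sqrt{2c\rho}$.

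*An open set from which $p_1$ is reached.* Choose a free point $q$ with $|q|=\rho_1$ and $|q-p_1|^2=2c\rho_1$. The function $\psi(z)=\langle z-p_1,\hat z\rangle-c$ vanishes at $q$. The component of its gradient orthogonal to $q$ is $-Q_{\hat q}p_1/|q|\ne0$. Let $V$ be a closed ball about $q$ consisting of free points at distance less than $s$ from $p_1$. Every zero of $\psi$ in $V$ can be sent to $p_1$ in one step.

For $q^+=q+c\hat q$ we have $\Phi(q^+,b)=q-Q_{\hat q}b$. Hence two controls send $q^+$ to interior points of $V$ where $\psi$ has opposite signs. They do the same for every point of a small closed ball $V^+$ of free points about $q^+$. Since $\Phi$ is affine in $b$, an intermediate control gives a zero of $\psi$ in $V$. Thus every point of $V^+$ reaches $p_1$ through $V$.

*Every state reaches $q^+$ through nonzero points.* Put $\rho^+=\rho_1+c$. From radius $\rho$, one step can produce any radius in

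$$\big[\,|\rho-c|,\ \sqrt{(\rho-c)^2+s^2}\,\big).$$

While $\rho>\rho^++c$, use $b=0$. If $\rho\le\rho^++c$ and $\rho^+$ is not attainable, then $\rho<\rho^+$. In that case we can raise $\rho^2$ by at least $s^2-2c\rho^+>0$ while keeping the radius below $\rho^+$. So the sphere of radius $\rho^+$ is reached in finitely many steps. As $n\ge3$, any two of its points are joined by a chain of chords of length $\sqrt{2c\rho^+}<\rho^+$.

*Uniformity.* The points attainable in one step form an $(n-1)$-dimensional disc, in which free points are dense. Perturbing the controls one after another, we make $z_1,z_2,\dots$ free and keep the endpoint in the interior of $V^+$. By continuity, the same controls work for all nearby initial states and all small $e$, and the paths stay in a compact set of free points. A finite subcover of $Z$ gives one compact set of free points containing all the paths, as well as $V$ and $V^+$. Any sufficiently small $h_0$ now has the required property. ■

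Let $h\le h_0$ be so small that the cones $K(w_j,h)$ are disjoint, $2sh\le\min\{h_0,c/4\}$ and $ch\le\varepsilon/4$. Applying Lemma 1 to the zero function, we get an $s$-Lipschitz PL function $\varphi$ that vanishes outside these cones. It satisfies $|\varphi(x)|\le2sh|x|$ and equals $\langle b_j,\cdot\rangle$ on an open circular cone $T_j\subset K(w_j,h)$ about $w_j$.

Put $T=\bigcup_jT_j$ and $S_j(z)=z-c\hat z-b_j$, so that $S_j(p_j)=p_{j+1}$. Given a feedback control $b(\cdot)$, define for $0<|z|\le B$

$$S(z)=\begin{cases}S_j(z),&z\in T_j,\\ \Phi(z,b(z))-\varphi(\hat z)\hat z,&z\notin T.\end{cases}$$

An *$\omega$-orbit* of length $k$ is a sequence $z_0,\dots,z_k$ with $0<|z_i|\le B$ and $|z_{i+1}-S(z_i)|\le\omega$ for $i<k$.

LEMMA 4. *If $h$ is small enough, there are open balls $O_j\subset T_j$ about $p_j$, a number $0<\omega\le\min\{c/4,\varepsilon\}$, an integer $M$ and a feedback $b(\cdot)$ such that:*

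(i) *$b(\cdot)$ has finitely many values and is locally constant almost everywhere;*

(ii) *an $\omega$-orbit starting in $O_j$ satisfies $z_i\in T_{j+i}$ and $|z_i-p_{j+i}|\le1$ for all $i$;*

(iii) *every $\omega$-orbit of length $M$ visits $O=\bigcup_jO_j$.*

Proof: *Stability of the cycle.* The derivative of $S_j$ at $p_j$ is $\mathrm{Id}-(c/\rho_j)Q_{w_j}$. It fixes the multiples of $w_j$ and strictly shortens all other vectors. Since $w_j$ and $w_{j+1}$ are independent, the product of these derivatives over a period has norm less than 1. The return maps are therefore local contractions (compare [9, Proposition 3.1]). So there are $\varrho_0>0$, $C_1\ge1$ and $\vartheta<1$, independent of $h$, such that

$$|z_i-p_{j+i}|\le C_1(\vartheta^i|z_0-p_j|+\omega) \tag{11}$$

for all sequences with $|z_0-p_j|\le\varrho_0$ and $|z_{i+1}-S_{j+i}(z_i)|\le\omega\le\varrho_0$.

*Orbits inside $T$.* Let $z\in T_j$, $|z|\le B$, $z'\in T_i$ and $|z'-S_j(z)|\le\omega$. We claim that $i=j+1$ and $|z-p_j|\le\varrho_0$, provided $h$ and $\omega$ are below some threshold. Otherwise, letting $h,\omega\to0$, we find $\rho\in[0,B]$ such that $(\rho-\rho_j)w_j+p_{j+1}$ is a multiple of $w_i$, with $i\ne j+1$ or $\rho\ne\rho_j$. This contradicts Lemma 2(i).

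Fix such an $h$. Choose $\varrho\le\varrho_0$ so that $2C_1\varrho\le1$ and the ball of radius $2C_1\varrho$ about $p_j$ lies in $T_j$. Let $O_j$ have radius $\varrho$, and take $\omega<\varrho/(2C_1)$ below the threshold. Then (ii) follows from (11) by induction. By the claim and (11), there is also an $M_1$ such that an $\omega$-orbit staying in $T$ for $M_1$ steps enters $O$.

*Orbits outside $T$.* The set $Z_0=\{(\rho,w)\in Z:w\notin T\}$ is compact. Put $\tilde\Phi(z,b)=\Phi(z,b)-\varphi(w)w$. For $z_0\in Z_0$, Lemma 3 with $e=-\varphi(w)w$ gives a path $z_0,\dots,z_k=p_1$ with controls $b^i$. It is a path of $\tilde\Phi$, since $\varphi$ vanishes at its intermediate points.

Starting from $U_k=O_1$, choose backwards neighbourhoods $U_i$ of $z_i$ and a number $\omega'>0$ such that all points within $\omega'$ of $\tilde\Phi(U_i,b^i)$ belong to $U_{i+1}$. For $0<i<k$, let $U_i$ be an open ball disjoint from $T\cup\{0\}$. Let $U_0$ be a relatively open product of an interval and a spherical cap. For $i<k$, give $U_i$ the rank $k-i$ and the label $b^i$.

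Keep finitely many such chains whose sets $U_0$ cover $Z_0$, and take $\omega$ below all their numbers $\omega'$. For $z\notin T$, let $b(z)$ be the label of a set of least rank containing $z$, with ties broken in a fixed order. This gives (i). Once an $\omega$-orbit is outside $T$, its least rank falls at each step until it enters $O_1$. So (iii) holds with $M$ equal to $M_1$ plus the largest rank. ■

It remains to make the noise supply this feedback. For a PL function $F$ put

$$\mathcal A_F=\{z:\ 0<|z|\le B,\ \ |z-g-S(z)|\le\omega/4\ \text{ for all }g\in\partial F(z)\}.$$

LEMMA 5. *There is $\pi_0>0$ with the following property. For every regular $\mu$ with $\int|r|\,d\mu\le\omega/8$, there are $F\in\mathcal P_G$ and $\zeta_0\in(0,\omega/4]$ such that $F(x)\ge c|x|/2$, $T\cap\{|z|\le B\}\subset\mathcal A_F$, and*

$$\mu\{r:\ |r|\le\omega/4,\ \operatorname{dist}(y-r,\,R^n\setminus\mathcal A_F)>\zeta_0\}\ge\pi_0 \tag{12}$$

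*for all $|y|\le B-c/4$.*

Proof: Let $P(x)$ be the maximum of $\langle w,x\rangle$ over a finite net of unit vectors. Take the net so fine that all subgradients of $cP$ at $x\ne0$ lie within $\omega/8$ of $c\hat x$. Then also $|cP(\hat x)-c|\le\omega/8$. The function $F_0=cP+\varphi$ is $(s+c)$-Lipschitz, and $T\cap\{|z|\le B\}\subset\mathcal A_{F_0}$.

For small $h'$, take a maximal $h'$-separated subset of the unit sphere. Each of its Voronoi cells contains a cap of radius $h'/3$ and lies in a cap of radius $h'$. In each cell place disjoint caps of radius $\theta_1h'$, one for each value $b$ of the feedback. Here $\theta_1$ depends only on the number of values. Discard the caps that meet the closure of $T$.

On a remaining cap with centre $w$ and value $b$, apply Lemma 1 to $F_0$ with

$$a=F_0(w)w+Q_wb,\qquad\ell=s+2c,\qquad\ell'=G .$$

Call the resulting function $F$, and call the open cone where it has been made linear a *core* of value $b$. We have $F=F_0$ on $T$. For small $h'$,

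$$F(x)\ge(c-\omega/8-c/4-2Gh')|x|\ge c|x|/2 .$$

At a point $z$ in a core of value $b$, the gradient of $F$ differs from $(c+\varphi(\hat z))\hat z+Q_{\hat z}b$ by at most $\omega/8+O(h')$. So, for small $h'$, such a point belongs to $\mathcal A_F$ if $|z|\le B$ and $b(z)=b$.

Each core occupies at least a fraction $\pi_1>0$ of its cell, with $\pi_1$ independent of $h'$ and $\mu$. Consequently

$$\liminf_{h'\to0}\int_{\operatorname{int}\mathcal A_F}f\ \ge\ \pi_1\int f \tag{13}$$

for every continuous $f\ge0$ compactly supported in an open subset of $\{|z|<B\}\setminus\overline T$ on which $b(\cdot)$ is constant. The same is trivially true for $f$ supported in $T\cap\{|z|\le B\}$. By Lemma 4(i) and approximation in $L^1$, (13) holds for all integrable $f\ge0$ supported in $\{|z|\le B\}$.

The restriction of $\mu$ to $\{|r|\le\omega/4\}$ has mass at least $1/2$. Its images under $r\mapsto y-r$, for $|y|\le B-c/4$, are supported in $\{|z|\le B\}$, and their densities form a compact subset of $L^1$. By (13) we can fix one $h'$ for which they all give mass at least $\pi_1/3$ to $\operatorname{int}\mathcal A_F$.

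The part of $\operatorname{int}\mathcal A_F$ within distance $\zeta_0$ of its complement has Lebesgue measure tending to zero with $\zeta_0$. Absolute continuity of $\mu$ now gives (12) with $\pi_0=\pi_1/4$. ■

## 4. Properties of subgradients

The constants $\omega$, $M$ and $\pi_0$ do not depend on $\mu$. This is what allows unbounded noise in the next theorem.

THEOREM 1. *Let $n\ge3$, let $a_j\in R^{n-1}\times\{0\}$ be an $m$-periodic sequence satisfying (9), and fix $\varepsilon>0$ and an integer $l\ge1$. For every sufficiently small $\sigma>0$ and every regular $\mu$ with $\int|r|\,d\mu\le\sigma$, there are $\zeta>0$ and $F\in\mathcal P_G$, with $F(x)\ge4\sigma|x|$, having the following property.*

*Let any process satisfy (8), with $z^k,g^k$ measurable with respect to $\mathcal F_k$ and with noise of law $\mu$. Then w.p.1 both implications below hold.*

(a) *If $\operatorname{av}|e^k|\le\zeta$, then for every $k$ outside a set of upper density at most $\varepsilon$ there is $j$ with $|g^{k+i}-a_{j+i}|\le\varepsilon$ for $i=0,\dots,l$.*

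(b) *If $\mu$ is supported in $\{|r|\le\sigma\}$ and $|e^k|\le\zeta$ for all large $k$, then there is $j$ such that $|g^k+r^k-a_{j+k}|\le\varepsilon$ and $|z^k|\ge1$ for all large $k$.*

Proof: Choose an integer $H'$ such that $(1-\pi_0^{M+1})^{H'}\le\varepsilon/2$ and $H:=(M+1)H'\ge l$. Let

$$\sigma\le\min\{\omega/8,\ \varepsilon\omega/(42H)\}.$$

Take $F$ and $\zeta_0$ from Lemma 5, and put $\zeta=\zeta_0\sigma/\omega$. Then $F(x)\ge c|x|/2\ge4\sigma|x|$.

Write $y^k=z^k-g^k$. Call step $k$ *quiet* if $|z^k|\le B$, $|r^k|\le\omega/4$ and $|e^k|\le\zeta_0$. Call it *lucky* if either $|y^k|>B-c/4$, or $r^k$ belongs to the set in (12) with $y=y^k$. Given $\mathcal F_k$, step $k$ is lucky with probability at least $\pi_0$.

By (10), a quiet and lucky step gives $z^{k+1}\in\mathcal A_F$. A quiet step from $z^k\in\mathcal A_F$ gives $|z^{k+1}-S(z^k)|\le\omega$. So $M+1$ consecutive quiet and lucky steps produce an $\omega$-orbit of length $M$, which visits $O$.

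After this visit, and as long as the steps remain quiet, the process runs cyclically through the cones $T_j$. This follows by induction from Lemma 4(ii), since $T\cap\{|z|\le B\}\subset\mathcal A_F$. During this time, when $z^k\in T_j$,

$$|z^k|\ge1,\qquad|g^k-a_j|\le\omega/4+ch+\varepsilon/4\le3\varepsilon/4. \tag{14}$$

To count the steps that are not quiet, put $L_k=\max\{|z^k|-B,0\}$. By (10),

$$L_{k+1}+\tfrac c4\,\mathbf 1\{L_{k+1}>0\}\le L_k+|r^k|+|e^k|. \tag{15}$$

In case (b) we eventually have $|r^k|+|e^k|\le c/8$. Then (15) gives $L_k=0$ for large $k$, so all late steps are quiet. Runs of $M+1$ lucky steps occur infinitely often w.p.1. Hence (b) follows from (14) and $\sigma\le\varepsilon/4$.

In case (a), sum (15) and use $\operatorname{av}|r^k|\le\sigma$, which holds w.p.1. The steps that are not quiet have upper density at most

$$4(\sigma+\zeta)/c+4\sigma/\omega+\zeta/\zeta_0\le7\sigma/\omega .$$

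Divide time into blocks of length $H$. Given the past, a block contains no run of $M+1$ lucky steps with probability at most $\varepsilon/2$. By the strong law for bounded martingale differences, such blocks have upper density at most $\varepsilon/2$ w.p.1.

Suppose that a block contains a lucky run, and that it and the next two blocks are entirely quiet. By (14), every $k$ in the middle block has the property in (a). The remaining indices have upper density at most $\varepsilon/2+21H\sigma/\omega\le\varepsilon$. ■

## 5. Convergence and nonconvergence

We first describe rules (4) and (5) when the observations are bounded and the cap $\bar\tau$ is small.

LEMMA 6. *Suppose that $|\xi^k|\le G$ for all $k$. There are $C$ and $\tau^*>0$, depending only on $G$ and the parameters other than $\bar\tau$, such that for $\bar\tau\le\tau^*$*

$$\limsup|f^k|\le C\limsup\tau_k .$$

*Moreover, for all large $k$, every step from $X$ is plain and $|D_k|\le C$. If $N_k=0$, then $D_k\ge0$. If $N_k=1$, then*

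$$D_k=\max\{1/\bar\tau-1/\tau_{k-1},\ \delta-\alpha\langle\xi^k,\xi^{k-1}\rangle+o_k\},\qquad|o_k|\le C\bar\tau. \tag{16}$$

Proof: By (2), $|d^k|\le G$. For small $\bar\tau$ and $k\ge2$ we have $\tau_k(1+\gamma_k)G<\min\{t,A\sqrt{\tau_k}\}$. So, after the first few iterations, steps from $X$ are plain and $N_k=1$ implies $J_k=1$.

If $I_{k-1}=0$, then $\gamma_k=\gamma_{k-1}$. If $I_{k-1}=1$, then $N_{k-1}=J_{k-1}=1$ and $|N_kv_k|\le C\tau_{k-2}$, so

$$\gamma_k\le\gamma_{k-1}\exp(C\tau_{k-2}-\varkappa\gamma_{k-1}).$$

Let $\limsup\tau_k<\tau'\le1$. Each late update multiplies $\gamma$ by at most $e^{C\tau'}$, and by at most $e^{-C\tau'}$ when $\gamma\ge2C\tau'/\varkappa$. If $I_k=1$ infinitely often, this gives $\limsup\gamma_k\le2Ce^C\tau'/\varkappa$. Otherwise $f^k=0$ eventually. This proves the bound on $f^k$.

For $N_k=1$ we have $|W_k|\le C$, and (16) follows by expanding the exponential in (7). For $N_k=0$, rule (4) gives $D_k=(e^{J_k\delta\tau_{k-1}}-1)/\tau_{k-1}\in[0,C]$. ■

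We can now prove the main result.

THEOREM 2. *Let $0<G_0<G$. There is $\sigma>0$ such that for every regular $\mu$ on $R^3$ with $\int|r|\,d\mu\le\sigma$, some $F\in\mathcal P_{G-\sigma}$ has the following properties. Run (2)–(5) on $F$ with noise of law $\mu$, any admissible $(X,x^0)$, and any parameters satisfying $\delta\le\alpha G_0^2$.*

(a) *W.p.1 the sequence $\{x^k\}$ has a nonstationary accumulation point.*

(b) *Suppose that $\mu$ is supported in $\{|r|\le\sigma\}$, so that $|\xi^k|\le G$. If $\bar\tau$ is sufficiently small, given the other data, then w.p.1 no accumulation point of $\{x^k\}$ is stationary.*

Proof: Choose $G_0<G_1<G_2<G$ and put

$$a_j=G_1\big(\cos(2\pi j/m),\ \sin(2\pi j/m),\ 0\big). \tag{17}$$

For large $m$ we have $\langle a_j,a_{j+1}\rangle=G_0^2+3\varepsilon_0$ with $\varepsilon_0>0$. Choose $\varepsilon$ so small that

$$\langle a,a'\rangle\ge G_0^2+2\varepsilon_0\quad\text{whenever }|a-a_j|\le\varepsilon,\ |a'-a_{j+1}|\le\varepsilon. \tag{18}$$

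Apply Theorem 1 with $l=1$ and with $G_2$ in place of $G$. We take $\varepsilon$ and $\sigma$ so small that also $\sigma\le G-G_2$ and $2\varepsilon G^2+2G\sigma+\sigma^2\le\varepsilon_0$. By admissibility $X$ contains a neighbourhood of the origin, and by (3) the iterates are bounded.

(a) It suffices to show that the event $\mathcal E=\{x^k\to0\}$ is null. On $\mathcal E$ all late steps are plain. The assertions below hold almost surely on $\mathcal E$.

*The stepsizes tend to zero.* Since $\mu$ has a density, there are $C_0$ and $\varepsilon_1>0$ such that, for every line $\Lambda$,

$$\mu\{r:|r|\le C_0,\ \operatorname{dist}(r,\Lambda)\ge\varepsilon_1\}\ge1/2 .$$

The vector $f^k$ is a multiple of the $\mathcal F_k$-measurable vector $d^{k-1}$. So, with conditional probability at least $1/2$,

$$|\xi^k|\le G+C_0\quad\text{and}\quad|\xi^k+f^k|\ge\varepsilon_1 .$$

Suppose that $\tau_{k-1}\ge\tau'$ infinitely often, for some rational $\tau'>0$. By the conditional Borel–Cantelli lemma, the last display holds for infinitely many such $k$. Along these indices $u_k\to0$, so $\tau_k$ is bounded away from zero by (4). Then so is $|\Delta x^{k+1}|$, which is impossible on $\mathcal E$. Hence $\tau_k\to0$.

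*The filter term vanishes on average.* For large $k$, $J_k=0$ requires $|\xi^{k-1}+f^{k-1}|\ge A/\sqrt{\tau_{k-1}}$, and this bound tends to infinity. By (6) and the strong law, $\operatorname{av}(1-J_k)=0$. Since $\Delta x^k\to0$, we also have $\operatorname{av}|v_k|=0$. For $k\ge3$, rule (5) gives

$$\gamma_k\le\gamma_{k-1}-C^{-1}I_{k-1}J_{k-1}\gamma_{k-1}^2+\bar\gamma\beta|v_k| .$$

Summing, we get $\operatorname{av}I_kJ_k\gamma_k^2=0$. Hence $\operatorname{av}|f^k|^2=0$ by (6).

*The increments of $1/\tau_k$.* Choose $\varepsilon_2>0$ with $\int e^{2\varepsilon_2|r|}d\mu<\infty$. For large $k$,

$$|\tau_{k-1}W_k|=|\alpha u_k+J_k\delta\tau_{k-1}|\le1+\varepsilon_2|r^k| ,$$

and the cap in (7) is inactive. The inequality $|e^{\max(-\eta,y)}-1-y|\le Cy^2e^{|y|}$ then gives

$$|D_k-W_k|\le C\tau_{k-1}(1+|r^k|+|r^{k-1}|)^4e^{\varepsilon_2|r^k|}.$$

The factor multiplying $\tau_{k-1}$ has a finite average, by the strong law applied to even and odd $k$ separately. Together with the previous step, this yields

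$$\operatorname{av}\big|D_k-\delta+\alpha\langle\xi^k,\xi^{k-1}\rangle\big|=0. \tag{19}$$

*The contradiction.* By (19), $\operatorname{av}|D_k|<\infty$. Therefore $\operatorname{av}|e^k|=\operatorname{av}|D_kx^k-f^k|=0$, and Theorem 1(a) applies. With (18) and the strong law it gives

$$\liminf_{K\to\infty}\frac1K\sum_{k\le K}\langle\xi^k,\xi^{k-1}\rangle\ge G_0^2+2\varepsilon_0-2\varepsilon G^2-2G\sigma-\sigma^2\ge G_0^2+\varepsilon_0 .$$

Now (19) gives $\operatorname{av}D_k\le-\alpha\varepsilon_0$. But $\sum_{k=1}^KD_k\ge-1/\tau_0$ for every $K$. Thus $\mathcal E$ is null.

(b) Consider a path with $\liminf|x^k|=0$. For small $\bar\tau$, Lemma 6 gives $|f^k|\le\sigma$ eventually. Since $\langle g^k,x^k\rangle\ge4\sigma|x^k|$, every late step from $X$ satisfies

$$|x^{k+1}|^2\le|x^k|^2-\tau_k(4\sigma|x^k|-C\bar\tau),\qquad|\Delta x^{k+1}|\le C\bar\tau .$$

Hence $|x^{k+1}|\le\max\{|x^k|,C_2\bar\tau\}$, with $C_2$ independent of $\bar\tau$. For small $\bar\tau$ the ball of radius $C_2\bar\tau$ lies in $X$. The path enters this ball at arbitrarily late times, so it eventually stays there.

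It follows that $|e^k|\le C\bar\tau\le\zeta$ for large $k$, and Theorem 1(b) applies. By (16) and (18), $D_k\le0$ for all large $k$, provided $C\bar\tau\le2\alpha\varepsilon_0$. So $\tau_k$ is eventually nondecreasing. Theorem 1(b) also gives $|x^k|\ge\tau_{k-1}$, which contradicts $\liminf|x^k|=0$. Such paths therefore form a null set. ■

If the Lipschitz constant is not prescribed, the noise need not be small.

COROLLARY 1. *For any $\alpha,\delta>0$ and any regular noise law on $R^3$, for instance the standard Gaussian law, there is a PL function, positive outside the origin, on which (2)–(5) has a nonstationary accumulation point w.p.1. This holds for all admissible $(X,x^0)$ and all values of the other parameters.*

Proof: Running the method on $\Gamma F$ with noise $r^k$ gives the same points as running it on $F$ with noise $r^k/\Gamma$ and stepsizes $\Gamma\tau_k$. The parameters $\alpha,\beta,\bar\tau$ are then multiplied by $\Gamma$, the parameters $\delta,\lambda,\bar\xi$ are divided by $\Gamma$, and $A$ is divided by $\sqrt\Gamma$. For large $\Gamma$, Theorem 2(a) applies to the second problem with $G_0=1$ and $G=2$. ■

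To show that the constant $\alpha G^2$ is exact, we use three known facts about a locally Lipschitz semialgebraic function $F$ that is bounded below.

(F1) $F$ has finitely many stationary values [3].

(F2) Along every solution of $\dot x\in-\partial F(x)$, the derivative of $F$ equals $-\operatorname{dist}(0,\partial F(x))^2$ almost everywhere [6, Section 5].

(F3) Let a bounded sequence satisfy $x^{k+1}=x^k-\tau_k(g^k+f^k+r^k)$ with $g^k\in\partial F(x^k)$ and $f^k\to0$. Suppose that $\sum\tau_k=\infty$, $\sum\tau_k^2<\infty$ and $\sum\tau_kr^k$ converges. Then $F(x^k)$ converges and all accumulation points are stationary [6, Theorem 3.2 and Section 5].

THEOREM 3. *Let $F:R^n\to R^1$ be locally Lipschitz and semialgebraic, let $(X,x^0)$ be admissible, and let $|\xi^k|\le G$ for all $k$. Suppose that $\delta>\alpha G^2$ and that $\bar\tau$ is sufficiently small, depending only on $G$ and the other parameters. Then w.p.1 the iterates leave $X$ finitely often, $F(x^k)$ converges, and all accumulation points are stationary. The stepsizes are eventually nonincreasing.*

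Proof: By Lemma 6, for large $k$ we have $0\le D_k\le C$, and $D_k\ge(\delta-\alpha G^2)/2$ when $N_k=1$. Two successive values of $N_k$ cannot both be zero. So $\tau_k$ is eventually nonincreasing, and $k\tau_k$ is bounded away from zero and infinity. Lemma 6 then gives $f^k\to0$.

Since $|r^k|\le2G$, the martingale $\sum\tau_{k-1}r^k$ converges w.p.1. As $\sum|\tau_k-\tau_{k-1}|<\infty$, the series $\sum\tau_kr^k$ converges too.

By (F1), choose a nonstationary value $a$ strictly between $F(x^0)$ and $\inf_{x\notin X}F(x)$. Suppose that there are infinitely many exits from $X$. Let $k_i$ be the last index before the $i$-th exit with $F(x^{k_i})\le a$. Then $k_i\to\infty$, and along a subsequence $x^{k_i}\to\bar x$ with $F(\bar x)=a$.

We have $|\Delta x^{k+1}|\le C\tau_k$ between restarts. So the sum of the stepsizes from $k_i$ to the exit is at least some fixed $t_0>0$. Interpolate the iterates linearly from $k_i$, giving step $k$ the duration $\tau_k$. These curves are uniformly Lipschitz, and a subsequence converges uniformly on $[0,t_0]$.

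The contributions of $r^k$ and $f^k$ vanish in the limit. Since $\partial F$ is upper semicontinuous with compact convex values, the limit solves $\dot x\in-\partial F(x)$, as in [6, Theorem 3.1]. It starts at the nonstationary point $\bar x$, and $F\ge a$ along it. This contradicts (F2).

Thus there is a last exit. Admissibility makes $F$ bounded below, so (F3) completes the proof. ■

## 6. Modifications of the method

One might hope to repair the rule by comparing more than two observations. Consider the iteration $x^{k+1}=x^k-\tau_k\xi^k$ with

$$1/\tau_k=\max\{1/\bar\tau,\ 1/\tau_{k-1}+\Psi(\xi^{k-l},\dots,\xi^k)\},\qquad k>l, \tag{20}$$

and given $\tau_0,\dots,\tau_l\in(0,\bar\tau]$. Let $\Psi$ be a continuous function of the Gram matrix of its arguments.

For a periodic sequence of vectors, take the average of $\Psi$ over one period. Let $\Psi_*(G)$ be the infimum of these averages over all periodic sequences of vectors of norm at most $G$, in all dimensions. For $\Psi=\delta-\alpha\langle\xi^k,\xi^{k-1}\rangle$, the leading term in (16), we have $\Psi_*(G)=\delta-\alpha G^2$.

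THEOREM 4. (a) *Let $\Psi_*(G)>0$ and $|\xi^k|\le G$. Let $F$ be locally Lipschitz, semialgebraic and bounded below. Then, almost surely on the event that the iterates of (20) are bounded, all their accumulation points are stationary.*

(b) *Let $\Psi_*(G)<0$. There are $n$ and $\sigma>0$ such that, for every regular noise law on $R^n$ supported in $\{|r|\le\sigma\}$, some $F\in\mathcal P_{G-\sigma}$ has the following property. For every $\bar\tau$ and all initial data, w.p.1 the iterates of (20) do not converge to the origin.*

Proof: In both cases $\Psi$ is bounded on the relevant arguments, and so is $D_k$.

(a) Extend $\xi^0,\dots,\xi^K$ periodically. At most $l$ windows in a period cross the junction, so the sum of $\Psi$ up to time $K$ is at least $K\Psi_*(G)-C$. Therefore $k\tau_k$ is bounded away from zero and infinity, and $|\tau_k-\tau_{k-1}|\le C/k^2$. As in Theorem 3, $\sum\tau_kr^k$ converges w.p.1, and (F3) applies.

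(b) Take a periodic sequence with a negative average, and shrink it slightly so that its norms are below $G$. Form a block of $K$ periods, and follow it by the same block with all signs reversed. The resulting periodic sequence $a_j$ has zero sum. Reversing all signs leaves Gram matrices unchanged, and at most $2l$ windows cross the junctions. So the average of $\Psi$ is still negative for large $K$.

Add zero coordinates so that $n\ge3$ and $a_j\in R^{n-1}\times\{0\}$. Choose $\varepsilon$ so that the sum of $\Psi$ over a period stays nonpositive when each vector is perturbed by at most $\varepsilon$. Apply Theorem 1 with a Lipschitz bound $G'$ satisfying $\max|a_j|<G'<G$, and with $\sigma\le G-G'$.

On the event $x^k\to0$ we have $e^k=D_kx^k\to0$. By Theorem 1(b), almost surely on this event, the sums of $\Psi$ over all late intervals are bounded above by one constant. Then (20) shows that $1/\tau_k$ is bounded. Since $|x^k|\ge\tau_{k-1}$ for large $k$, this contradicts $x^k\to0$. ■

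REMARK 2. Kesten's rule with harmonic gains [8, 7] is of the form (20), with $\Psi$ a positive multiple of the indicator that two successive observations have a negative inner product. This $\Psi$ is discontinuous, but it is bounded and vanishes near the sequence (17) when $m\ge5$. The last two paragraphs of the proof therefore apply. So the conclusion of Theorem 4(b) holds for Kesten's rule with $n=3$.

## 7. Conclusions

Weak convexity can be replaced by semialgebraicity when stepsizes are prescribed, but not under the on-line rule of [15]. For observations bounded by $G$ and a small stepsize cap, the replacement is valid if $\delta>\alpha G^2$ and invalid if $\delta<\alpha G^2$. In the first case the rule eventually never increases the stepsize. Longer memory does not remove the obstacle for rules of the form (20): if some periodic input makes such a rule increase the stepsize on average, the rule fails on a piecewise linear function with a single stationary point.

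Our objectives depend on the noise law and have many linear pieces, and we have not estimated the size of the remaining error. The case $\delta=\alpha G^2$ and the case of two variables are left open.
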